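# Necessary and sufficient spectral conditions for the oracle property of bridge estimators when covariates and errors are independent time series

Claude

*Autonomous unpublished manuscript*

## Summary

Bridge estimators are known to have the oracle property when the covariates and the errors are independent stationary sequences with more than two moments and sufficiently fast mixing. This paper removes the mixing rates and the extra moments, and finds the exact conditions that replace them. We fix the number of covariates and the two spectral densities. We then consider all independent, stationary and ergodic pairs with these densities in which one sequence is regular, for example strongly mixing at any rate or a function of i.i.d. variables. Under a nondegeneracy assumption, the oracle property holds throughout this class if and only if the relevant covariates satisfy a Parseval relation and the penalty parameter lies in an explicit window. This yields an exact boundary for long-memory models. Sufficiency extends, after studentization, to nonstationary errors with a bounded covariance operator and uniformly integrable squares. With a fixed number of relevant covariates, it also extends to exponentially many irrelevant ones under small-ball and sub-Gaussian conditions on the design.

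*Key words:* asymptotic normality; bridge regression; long memory; martingale approximation; spectral density; variable selection.

## 1. Introduction

When a regression is fitted to time series, both the covariates and the errors are usually serially dependent. Hannan (1973) proves asymptotic normality of least squares for general designs when the martingale projections of the errors have summable norms; see also Caron, Dedecker & Michel (2019). This condition forces the errors to have short memory. Robinson & Hidalgo (1997) allow long memory in both sequences, but require a linear error process and fourth-order conditions on the covariates. Zhang, Ding, Zhou & Wang (2024) allow very general error correlations when the design has independent sub-Gaussian rows.

Bridge regression (Frank & Friedman 1993) adds an $L_\gamma$ penalty to least squares and selects variables when $0<\gamma<1$. For independent errors, Knight & Fu (2000) study it in fixed dimension and Huang, Horowitz & Ma (2008) in increasing dimension. Zhang & Zhang (2012) treat global minimizers for general concave penalties. For other penalties and high-dimensional time series, Medeiros & Mendes (2016) assume martingale difference errors, Wong, Li & Tewari (2020) use mixing rates, and Cubadda, Margaritella & Prifti (2026) use polynomial decay of a functional dependence measure.

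Our starting point is Theorem 2 of Lee, Park & Yoon (2014). It gives the oracle property of bridge estimators for independent covariate and error sequences. Each sequence must have $2+\delta$ moments and strong mixing coefficients with $\sum_m\alpha(m)^{\delta/(2+\delta)}<\infty$.

The aim of this paper is to replace these sufficient conditions by a characterization. Theorem 1 needs only two moments and no rate of decay of dependence. One sequence is regular, the other may be merely ergodic, and both may be nonlinear and have long memory. The remaining three conditions involve only the spectral densities and the penalty. Theorem 2 shows that, for nondegenerate spectra, each of the three is necessary if the oracle property is to hold for all such pairs with the given spectra. We know of no earlier characterization of this kind.

Two ideas are borrowed. The approximation by finitely many martingales goes back to Gordin (1969), and we use it much as Peligrad & Wu (2010) do for Fourier transforms of regular sequences. Our Parseval condition is a bilinear analogue of the sufficient condition of Giraitis & Surgailis (1990) for quadratic forms in linear processes.

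We keep three restrictions of Lee, Park & Yoon (2014): the covariates are independent of the errors, the number of nonzero coefficients is fixed, and the estimator is a global minimizer. Our results therefore do not contain those that allow feedback or growing sparsity.

Section 2 states the characterization. Section 3 treats nonstationary errors and an increasing number of covariates. All proofs are in the Appendix.

## 2. Bridge estimators without mixing rates

The model is
$$Y_t=x_t^\top\beta_0+e_t,\qquad t=1,\dots,T,$$
with $x_t\in\mathbb R^p$. Fix $0<\gamma<1$ and a deterministic sequence $\lambda=\lambda_T>0$. A bridge estimator $\hat\beta_T$ is any measurable global minimizer of
$$L_T(\beta)=\sum_{t=1}^T(Y_t-x_t^\top\beta)^2+\lambda\sum_{j=1}^p|\beta_j|^\gamma .$$

We write $\beta_0=(\beta_{10}^\top,0^\top)^\top$, where $\beta_{10}\in\mathbb R^k$, $k\ge1$, is fixed and has no zero entry. The vectors $x_t$ and $\hat\beta_T$ are split accordingly into $x_{1,t},x_{2,t}$ and $\hat\beta_{1T},\hat\beta_{2T}$. Put
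$$\Sigma_T=T^{-1}\sum_{t=1}^Tx_tx_t^\top,\qquad z_T=T^{-1/2}\sum_{t=1}^Tx_te_t .$$
The blocks of $z_T$ are $z_{1T}$ and $z_{2T}$. The leading $k\times k$ blocks of $\Sigma_T$ and $\Sigma=Ex_tx_t^\top$ are $\Sigma_{1T}$ and $\Sigma_1$. In this section $p$ is fixed.

The estimator has the *oracle property* if $P(\hat\beta_{2T}=0)\to1$ and $T^{1/2}(\hat\beta_{1T}-\beta_{10})$ converges in distribution to a centered normal law.

We abbreviate $(2\pi)^{-1}\int_{-\pi}^{\pi}g(\theta)\,d\theta$ to $\int g$. Spectral densities are normalized so that $Ee_{t+l}e_t=\int \mathrm e^{il\theta}f_e$. The Euclidean norm is $\|\cdot\|$, and the $L^2(P)$ norm is $\|\cdot\|_2$.

A sequence $\{\xi_t\}$ is called *regular* if it has a representation $\xi_t=G((w_{t+s})_{s\in\mathbb Z})$, where $G$ is measurable, $\{w_t\}$ is strictly stationary, and $\bigcap_t\sigma(w_s:s\le t)$ is trivial. Stationary strongly mixing sequences are regular, whatever their rate. So are all stationary functions of i.i.d. variables. A centered, square-integrable regular sequence is ergodic and has a spectral density; see Peligrad & Wu (2010).

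The conditions on the processes are as follows.

**(B1)** $\{x_t\}$ and $\{e_t\}$ are strictly stationary and ergodic, with mean zero, finite second moments and spectral densities $f_x$ and $f_e$. The matrix $\Sigma$ is positive definite.

**(B2)** The two sequences are independent of each other.

**(B3)** At least one of them is regular.

Let $f_1$ be the leading $k\times k$ block of $f_x$, and let
$$\nu_T=p+E\|z_{2T}\|^2 .$$
Under (B1) and (B2),
$$Ez_Tz_T^\top=\sum_{|l|<T}(1-|l|/T)\,E(e_le_0)\,E(x_lx_0^\top).$$
Hence the next three conditions depend only on $f_x$, $f_e$, $\lambda$ and $\gamma$.

**(C1)** (Parseval relation) $f_ef_1$ is integrable, and $Ez_{1T}z_{1T}^\top\to\Omega:=\int f_ef_1$.

**(C2)** $\lambda T^{-1/2}\to0$.

**(C3)** $\lambda T^{-\gamma/2}\,\nu_T^{-(2-\gamma)/2}\to\infty$.

**Remark 2.1.** By Lemma 1 in the Appendix, (C1) holds if $f_1\in L^q$ and $f_e\in L^{q'}$, where $1\le q\le\infty$ and $1/q+1/q'=1$. In particular it holds if either density is bounded.

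**Theorem 1.** (Oracle property) *Under (B1)–(B3) and (C1)–(C3) the following hold.*

(i) (Sparsity) $P(\hat\beta_{2T}=0)\to1$.

(ii) (Asymptotic normality) $T^{1/2}(\hat\beta_{1T}-\beta_{10})\xrightarrow{D}N(0,K)$, *where* $K=\Sigma_1^{-1}\Omega\Sigma_1^{-1}$.

**Theorem 2.** (Necessity) *Let $k<p$, and let $f_x$ and $f_e$ be spectral densities such that*
$$0<\int f_e\,u^\top f_xu\le\infty\qquad\text{for every }u\in\mathbb R^p\setminus\{0\}.\tag{1}$$
*If any one of (C1)–(C3) fails, there is a pair satisfying (B1)–(B3) with these densities for which no bridge estimator has the oracle property. Both sequences can be taken regular, with $\{x_t\}$ Gaussian.*

Condition (1) holds, for instance, when $\Sigma$ is positive definite and $f_e>0$ almost everywhere.

**Corollary 1.** (Bounded error spectrum) *Let $\{x_t\}$ be regular and centered, with $\Sigma$ finite and positive definite. Let $\{e_t\}$ be independent of $\{x_t\}$, strictly stationary, ergodic and centered, with a bounded spectral density. If $\lambda T^{-1/2}\to0$ and $\lambda T^{-\gamma/2}\to\infty$, the conclusions of Theorem 1 hold.*

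**Remark 2.2.** Corollary 1 contains Theorem 2 of Lee, Park & Yoon (2014), since their (A1) makes $f_e$ bounded. Our $K$ is the symmetric part of theirs. Their whole condition (A5) can thus be replaced by $\alpha_x(m)\to0$. The corollary also covers stationary ARMA-GARCH errors with finite variance, which they leave for future work.

**Corollary 2.** (Long memory) *Let $k<p$ and let $\Sigma$ be positive definite. Suppose that $f_e\asymp|\theta|^{-2d_e}$ and $(f_x)_{jj}\asymp|\theta|^{-2d_j}$ on $[-\pi,\pi]$, with $d_e,d_j\in[0,1/2)$. Put $D_1=d_e+\max_{j\le k}d_j$ and $D_2=d_e+\max_{j>k}d_j$. Some sequence $\lambda$ gives the oracle property for all pairs satisfying (B1)–(B3) with these densities if and only if*
$$D_1<\frac12\qquad\text{and}\qquad D_2<\frac{3-2\gamma}{4-2\gamma}.$$
*In that case the sequences that do so are exactly those satisfying (C2) and (C3), where $\nu_T$ has order $1$, $\log T$ or $T^{2D_2-1}$ according as $D_2<1/2$, $D_2=1/2$ or $D_2>1/2$.*

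Thus persistent irrelevant covariates call for a larger penalty, and a smaller $\gamma$ tolerates more persistence. For $\gamma=1/2$ the boundary is $D_2=2/3$.

**Remark 2.3.** Theorem 1 becomes false if (B3) is deleted, or if (B2) is weakened to $E(e_t\mid\{x_s\})=0$. The Appendix gives examples in which both sequences are white noise.

## 3. Extensions

### 3.1. Nonstationary errors

When the covariates are regular, the errors need be neither stationary nor ergodic.

**(B4)** $\{x_t\}$ is regular and centered, with $\Sigma$ finite and positive definite. The sequence $\{e_t\}$ is independent of $\{x_t\}$, and $\{e_t^2\}$ is uniformly integrable. For some $M$, $E(\sum_ta_te_t)^2\le M\sum_ta_t^2$ for all finitely supported real sequences $\{a_t\}$.

The estimator may now have no limit law, so we studentize it. Take integers $b=b_T\to\infty$ with $b/T\to0$, and put $\hat e_t=Y_t-x_t^\top\hat\beta_T$. The estimator of Newey & West (1987) is
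$$\hat\Omega_T=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}b\Big)_+\hat e_s\hat e_t\,x_{1,s}x_{1,t}^\top,\qquad \hat K_T=\Sigma_{1T}^{-1}\hat\Omega_T\Sigma_{1T}^{-1}.$$
When the selected model is correct, $\hat K_T$ can be computed from the selected covariates.

**Theorem 3.** (Studentized oracle property) *Let $p$ be fixed. Suppose that (B4) holds, $\lambda T^{-1/2}\to0$ and $\lambda T^{-\gamma/2}\to\infty$. Then $P(\hat\beta_{2T}=0)\to1$ and $\|\hat\beta_T-\beta_0\|=O_P(T^{-1/2})$. If also the smallest eigenvalue of $\Omega_T=E(z_{1T}z_{1T}^\top\mid\{e_t\})$ is bounded away from zero in probability, then*
$$\hat K_T^{-1/2}\,T^{1/2}(\hat\beta_{1T}-\beta_{10})\xrightarrow{D}N(0,I_k).$$
*Under the conditions of Theorem 1 instead, $\hat K_T\to K$ in probability.*

**Remark 3.1.** If $f_1\ge cI_k$ with $c>0$, then $\Omega_T\ge c\,(T^{-1}\sum_te_t^2)I_k$. The eigenvalue condition then holds whenever $T^{-1}\sum_te_t^2$ is bounded away from zero in probability.

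### 3.2. An increasing number of covariates

We keep $k$, $\beta_{10}$ and the law of $(\{x_{1,t}\},\{e_t\})$ fixed. The dimension $p>k$ and the covariates $x_{2,t}$ may now depend on $T$, and $\{x_{2,t}\}$ need not be stationary. The constants and the function $g_0$ below do not depend on $T$.

**(B5)** The design is independent of the errors, and $Ex_{tj}^2\le C$. For some $c\in(0,1)$, all unit vectors $u\in\mathbb R^p$ and all $t\le T$,
$$P(|u^\top x_t|\ge c\mid x_1,\dots,x_{t-1})\ge c\quad\text{a.s.}$$

**(B6)** There is an integrable $g_0\ge0$ such that, for all $j>k$ and all real $a_1,\dots,a_T$,
$$E\exp\Big(\sum_ta_tx_{tj}\Big)\le\exp\Big(\frac12\int\Big|\sum_ta_t\mathrm e^{it\theta}\Big|^2g_0\Big).$$
Moreover $R_T=T^{-1}\int|\sum_te_t\mathrm e^{it\theta}|^2g_0$ has bounded expectation.

**Theorem 4.** (Increasing dimension) *Suppose that $(\{x_{1,t}\},\{e_t\})$ satisfies either (B1)–(B3) and (C1), or (B4). Assume (B5), (C2) and one of the following:*

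(a) *condition (C3);*

(b) *condition (B6) and $\lambda T^{-\gamma/2}/\log p\to\infty$.*

*Then the conclusions of Theorem 1, respectively Theorem 3, remain valid.*

**Remark 3.2.** Case (b) permits $\log p=o(T^{(1-\gamma)/2})$. The bound on $ER_T$ is automatic under (B4) or when $f_e$ is bounded. The small-ball and exponential bounds hold for $x_t=\sum_{l\ge0}A_l\epsilon_{t-l}$ under three assumptions: the innovations have i.i.d. standardized sub-Gaussian entries, $A_0A_0^\top\ge c_0I_p$ with $c_0>0$, and the densities $(f_x)_{jj}$ have a common integrable majorant. The autocovariances may then decay arbitrarily slowly.

## 4. Appendix

Throughout, $C$ is a constant whose value may change. We write
$$\Lambda=\lambda T^{-\gamma/2},\qquad \tau=\Lambda^{1/(2-\gamma)},\qquad \hat u=T^{1/2}(\hat\beta_T-\beta_0).$$
Thus (C3) says that $\tau^2/\nu_T\to\infty$. The coordinates of $\hat u$ and $z_T$ are $\hat u_j$ and $z_j$, and $\hat u_{1T}$ is the first block of $\hat u$.

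### Proof of Theorem 1

Let $F_T(\theta)=\sum_{|l|<T}(1-|l|/T)\mathrm e^{il\theta}$ be the Fejér kernel. For even, nonnegative, integrable $f$ and $g$ put
$$V_T(f,g)=\int(F_T*f)\,g=\int F_T\,(f*g),$$
with convolution taken for the normalized measure. This form is symmetric, nonnegative and additive in each argument. If $\xi$ and $\eta$ are independent stationary sequences with spectral densities $f$ and $g$, expanding the square gives
$$V_T(f,g)=T^{-1}E\Big(\sum_{t=1}^T\xi_t\eta_t\Big)^2 .$$

**Lemma 1.** *We have $V_T(f,g)\le T\int f\int g$ and $V_T(f,g)\le\|g\|_\infty\int f$. If $f\in L^q$ and $g\in L^{q'}$ for conjugate exponents, then $V_T(f,g)\to\int fg$. In all cases $\liminf V_T(f,g)\ge\int fg$.*

*Proof:* The bounds follow from $0\le F_T\le T$ and $\int F_T=1$. For the limit we may assume by symmetry that $q<\infty$. Then $F_T*f\to f$ in $L^q$ by Fejér's theorem, and Hölder's inequality applies. Finally, $V_T(f,g)\ge V_T(f,g\wedge M)\to\int f(g\wedge M)$, and we let $M\to\infty$. $\square$

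Let $\mathcal H$ be a $\sigma$-field, and let $b\to\infty$ with $b/T\to0$. For a scalar sequence $\zeta$ define
$$Z_T(\zeta)=T^{-1/2}\sum_{t=1}^T\zeta_t,\qquad v_T(\zeta)=E\{Z_T(\zeta)^2\mid\mathcal H\},$$
$$Q_T(\zeta)=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}b\Big)_+\zeta_s\zeta_t=\frac1{Tb}\sum_I\Big(\sum_{t\in I}\zeta_t\Big)^2.\tag{2}$$
Here $I$ runs over the intersections of $\{1,\dots,T\}$ with the $T+b-1$ windows of $b$ consecutive integers that meet it.

**Lemma 2.** *Let $\{\xi_t\}$ be scalar, centered, square integrable and regular, with underlying sequence $\{w_t\}$ independent of $\mathcal H$. Let $\{\eta_t\}$ be scalar and $\mathcal H$-measurable, and put $\zeta_t=\xi_t\eta_t$. Assume one of the following.*

(I) *$\{\eta_t^2\}$ is uniformly integrable, and $E(\sum a_t\eta_t)^2\le M\sum a_t^2$ for all finitely supported $\{a_t\}$.*

(II) *$\{\eta_t\}$ is strictly stationary and ergodic, $\xi$ and $\eta$ have spectral densities $f$ and $g$, and $V_T(f,g)\to\int fg<\infty$.*

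*Then, in $L^1$,*
$$E(\mathrm e^{iZ_T(\zeta)}\mid\mathcal H)-\mathrm e^{-v_T(\zeta)/2}\to0,\qquad Q_T(\zeta)-v_T(\zeta)\to0.\tag{3}$$
*In case (II), also $v_T(\zeta)\to\int fg$ in $L^1$, so that $Z_T(\zeta)\xrightarrow{D}N(0,\int fg)$.*

*Proof:* Along with (3) we prove, when $\eta$ is stationary and ergodic, that
$$v_T(\zeta)-Ev_T(\zeta)\to0\quad\text{in }L^1.\tag{4}$$
This gives the last assertion, because $Ev_T(\zeta)=V_T(f,g)$.

*Step 1: approximation.* For sequences bounded in $L^2$ define the seminorm
$$\|\zeta\|_+=\limsup_{n\to\infty}\ \sup_{r\ge0}\ n^{-1/2}\Big\|\sum_{t=r+1}^{r+n}\zeta_t\Big\|_2 .$$
Clearly $\limsup EZ_T(\zeta)^2\le\|\zeta\|_+^2$. For each $\epsilon>0$, every block sum in (2) has second moment at most $(\|\zeta\|_+^2+\epsilon)b+C_\epsilon$. Hence $\limsup EQ_T(\zeta)\le\|\zeta\|_+^2$ as well.

Both $v_T$ and $Q_T$ are nonnegative quadratic forms. The Cauchy–Schwarz inequality therefore gives
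$$\limsup E|v_T(\zeta)-v_T(\zeta')|\le\|\zeta-\zeta'\|_+\|\zeta+\zeta'\|_+,$$
and the same bound for $Q_T$. Also $\limsup E|\mathrm e^{iZ_T(\zeta)}-\mathrm e^{iZ_T(\zeta')}|\le\|\zeta-\zeta'\|_+$. Thus, among sequences with finite seminorm, each of (3) and (4) is preserved under limits in $\|\cdot\|_+$.

*Step 2: reduction of case (I) to bounded martingale differences.* Set $\eta_t=0$ wherever it is undefined. Let $\mathcal F_s=\sigma(w_t:t\le s)$ and $P_s=E(\cdot\mid\mathcal F_s)-E(\cdot\mid\mathcal F_{s-1})$. Put
$$\xi_t^{(n)}=\sum_{|j|\le n}P_{t-j}\xi_t=E(\xi_t\mid\mathcal F_{t+n})-E(\xi_t\mid\mathcal F_{t-n-1}).$$
Martingale convergence and triviality of the tail give $\|\xi_0-\xi_0^{(n)}\|_2\to0$. Conditioning on $\{w_t\}$ and using (I), we get $\|\zeta\|_+\le M^{1/2}\|\xi_0\|_2$ and
$$\|(\xi-\xi^{(n)})\eta\|_+\le M^{1/2}\|\xi_0-\xi_0^{(n)}\|_2\to0 .$$
This bound is the reason that no rate is needed.

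Fix $n$ and put $D_s=\sum_{|j|\le n}\eta_{s+j}P_s\xi_{s+j}$. Over any interval, the sums of $\xi_t^{(n)}\eta_t$ and of $D_t$ differ by at most $2n(2n+1)$ terms. By independence these terms are uniformly bounded in $L^2$. Hence $\|\xi^{(n)}\eta-D\|_+=0$.

Next put
$$\tilde\eta_t=\eta_t1\{|\eta_t|\le L\},\qquad a_{j,s}=P_s(\xi_{s+j}1\{|\xi_{s+j}|\le L\}),\qquad \tilde D_s=\sum_{|j|\le n}\tilde\eta_{s+j}a_{j,s}.$$
Both $D$ and $\tilde D$ are martingale differences for $\mathcal H\vee\mathcal F_s$. So
$$\|D-\tilde D\|_+\le\sup_s\|D_s-\tilde D_s\|_2 .$$
The right side tends to zero as $L\to\infty$, by independence and uniform integrability. By Step 1 it suffices to treat $\tilde D$, which is bounded by a constant $B$.

*Step 3: bounded martingale differences.* For bounded functions of $\{w_t\}$, the covariance between one function and the $l$-th shift of another tends to zero as $|l|\to\infty$. To see this, approximate the earlier function by an $\mathcal F_r$-measurable one and apply reverse martingale convergence to the other.

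Condition on $\mathcal H$. This freezes $\tilde\eta$ and leaves the law of $\{w_t\}$ unchanged. Now $\tilde D_s^2$ is a combination, with coefficients bounded by $L^2$, of the finitely many bounded stationary sequences $a_{j,s}a_{j',s}$. Hence the conditional variance of $T^{-1}\sum_s\tilde D_s^2$ tends to zero, uniformly in $\tilde\eta$. Its conditional mean is $v_T(\tilde D)\le B^2$.

The off-diagonal part of $Q_T(\tilde D)$ is
$$\frac2T\sum_t\tilde D_t\sum_{s<t}\Big(1-\frac{t-s}b\Big)_+\tilde D_s .$$
Its terms are orthogonal in $t$, so its second moment is at most $4B^4b/T\to0$. This proves the second part of (3).

We use the following case of Theorem 2.3 of McLeish (1974). If $m_s$ are uniformly bounded martingale differences and $T^{-1}\sum_{s\le T}m_s^2$ tends in probability to a constant $v>0$, possibly along a subsequence, then $Z_T(m)\xrightarrow{D}N(0,v)$ along it. For $v=0$ the same follows from Chebyshev's inequality.

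For frozen $\tilde\eta$, apply this along every subsequence on which $v_T(\tilde D)$ converges. It shows that the first difference in (3) tends to zero almost surely, and hence in $L^1$.

If $\eta$ is stationary and ergodic, $v_T(\tilde D)$ is an ergodic average of a bounded function of $\eta$. This gives (4) and completes case (I).

*Step 4: case (II).* Let $\eta^M$ be obtained from $\eta$ by the linear filter with transfer function $1\{g\le M\}$. It is an $L^2$ limit of finite real moving averages of $\eta$. It is therefore stationary, ergodic and $\mathcal H$-measurable. Its spectral density is $g1\{g\le M\}$, so it satisfies (I). The spectral density of $\eta-\eta^M$ is $g1\{g>M\}$. By (II) and Lemma 1,
$$\|\xi(\eta-\eta^M)\|_+^2=\lim_{T\to\infty}\big[V_T(f,g)-V_T(f,g1\{g\le M\})\big]=\int fg1\{g>M\}.$$
This tends to zero as $M\to\infty$, and Step 1 finishes the proof. $\square$

We turn to the penalized criterion. Direct expansion gives
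$$
\begin{aligned}
L_T(\beta_0+T^{-1/2}u)-L_T(\beta_0)={}&u^\top\Sigma_Tu-2u^\top z_T+\Lambda\sum_{j>k}|u_j|^\gamma\\
&+\lambda\sum_{j\le k}\big(|\beta_{0j}+T^{-1/2}u_j|^\gamma-|\beta_{0j}|^\gamma\big).
\end{aligned}\tag{5}
$$

Let $\rho_T=\max_{j>k}(\Sigma_T)_{jj}$, an empty maximum being zero. If $j>k$ and $\hat u_j\ne0$, the second derivative in $u_j$ is nonnegative at $\hat u$. Thus $2\rho_T\ge\gamma(1-\gamma)\Lambda|\hat u_j|^{\gamma-2}$, an argument due to Chen, Xu & Ye (2010). Consequently, for a constant $c_\gamma>0$,
$$\Lambda|\hat u_j|^\gamma\ge c_\gamma\big(\Lambda^{2/\gamma}/\rho_T\big)^{\gamma/(2-\gamma)}\qquad\text{whenever }j>k\text{ and }\hat u_j\ne0.\tag{6}$$

If $\hat\beta_{2T}=0$ and $\hat\beta_{1T}$ has no zero entry, the first-order condition is
$$z_{1T}=\Sigma_{1T}\hat u_{1T}+\lambda T^{-1/2}\psi(\hat\beta_{1T}),\qquad \psi(\beta)_j=\tfrac\gamma2\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}.\tag{7}$$

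**Lemma 3.** *Let $p$ be allowed to depend on $T$. Assume (C2), $z_{1T}=O_P(1)$, and $\Sigma_{1T}\to\Sigma_1$ in probability with $\Sigma_1$ positive definite. Assume also that*
$$\max_{j>k}|z_j|=o_P(\tau),\qquad\rho_T=o_P(\Lambda^{2/\gamma}),\qquad P(\hat u^\top\Sigma_T\hat u\ge\kappa\|\hat u\|^2)\to1$$
*for some $\kappa>0$. Then $P(\hat\beta_{2T}=0)\to1$ and $\hat u_{1T}=\Sigma_1^{-1}z_{1T}+o_P(1)$.*

*Proof:* Considering $|v|\ge\tau$ and $|v|<\tau$ separately shows that
$$\kappa v^2+\tfrac12\Lambda|v|^\gamma\ge\min(\kappa,\tfrac12)\,\tau|v|.$$
With probability tending to one, the right side is at least $2|z_jv|$ for all $v$ and all $j>k$. Moreover $|a|^\gamma-|a'|^\gamma\le|a|^{\gamma-1}|a-a'|$ for $a\ne0$, since $1-t^\gamma\le1-t$ on $[0,1]$.

Expression (5) is nonpositive at $\hat u$. Hence, with probability tending to one,
$$\kappa\|\hat u_{1T}\|^2+\tfrac12\Lambda\sum_{j>k}|\hat u_j|^\gamma\le\|\hat u_{1T}\|\big(2\|z_{1T}\|+C\lambda T^{-1/2}\big).$$
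It follows that $\hat u_{1T}=O_P(1)$, and then that $\Lambda\sum_{j>k}|\hat u_j|^\gamma=O_P(1)$. The lower bound in (6) diverges in probability, so $P(\hat\beta_{2T}=0)\to1$. The expansion now follows from (7) and (C2). $\square$

We can now prove Theorem 1. By (B2) we may work on a product space, where the sequence $\{w_t\}$ underlying the regular process is independent of the other process.

Fix $u\in\mathbb R^k$. Let $\xi$ be whichever of $\{u^\top x_{1,t}\}$ and $\{e_t\}$ comes from the regular process, and let $\eta$ be the other. By (C1), case (II) of Lemma 2 applies. The Cramér–Wold device gives $z_{1T}\xrightarrow{D}N(0,\Omega)$.

The ergodic theorem gives $\Sigma_T\to\Sigma$. By (C3), $\Lambda\to\infty$ and $\|z_{2T}\|=O_P(\nu_T^{1/2})=o_P(\tau)$. Lemma 3 yields both assertions. $\square$

### Proof of Theorem 2

Let $\xi$ and $\eta$ be independent centered Gaussian sequences, and suppose that $Z=Z_T(\xi\eta)$ has variance $V>0$. Then $Z$ is distributed as $S^{1/2}U$, where $S=E(Z^2\mid\xi)$ and $U$ is an independent standard normal variable. Since $S$ is a nonnegative combination of $\chi_1^2$ variables, $ES^2\le3V^2$. The Paley–Zygmund inequality gives $P(S\ge V/2)\ge1/12$. Therefore
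$$EZ^4\le9V^2,\qquad P(Z^2>LV)\ge\tfrac1{12}P(U^2>2L)\quad\text{for all }L>0.\tag{8}$$

Every spectral density is that of a two-sided moving average of standardized i.i.d. variables, whose coefficients are the Fourier coefficients of its square root. This also holds for matrix densities, and the resulting sequence is regular.

The next lemma superposes independent components that act at different sample sizes, a device familiar from counterexamples such as that of Herrndorf (1983). Here the spectrum must also be preserved exactly.

**Lemma 4.** *Let $\xi$ be a centered stationary Gaussian sequence with spectral density $f$, and let $g$ be a spectral density. Suppose that $Z_T(\xi\eta)$ converges in distribution for every centered regular $\eta$ that is independent of $\xi$ and has spectral density $g$. Then $V_T(f,g)\to\int fg<\infty$.*

*Proof:* First take $\eta$ Gaussian. Tightness and the second part of (8) show that $V_T(f,g)$ is bounded. By the first part, $Z_T(\xi\eta)^2$ is then uniformly integrable. Hence $V_T(f,g)\to\sigma^2<\infty$. Lemma 1 gives $\sigma_0^2:=\int fg\le\sigma^2$. Suppose that $\Delta=\sigma^2-\sigma_0^2>0$.

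We construct levels $0=M_0<M_1<\cdots$, sample sizes $T_1<T_2<\cdots$, and moving averages $\eta^{(n)}$ with spectral densities
$$g_n=g1\{M_{n-1}<g\le M_n\}.$$
Their innovation sequences are independent of one another and of $\xi$.

Suppose that stages $1,\dots,n-1$ are complete. The sum $\eta^{<n}=\sum_{l<n}\eta^{(l)}$ is ergodic and has the bounded density $g1\{g\le M_{n-1}\}$. Put $s_n=\int fg1\{g\le M_{n-1}\}$. By Lemmas 1 and 2, we can choose $T_n>T_{n-1}$ such that
$$A_n=Z_{T_n}(\xi\eta^{<n})$$
satisfies $|EA_n^2-s_n|<1/n$ and has a law within Lévy distance $1/n$ of $N(0,s_n)$. By the first bound of Lemma 1, we can then choose $M_n>M_{n-1}+1$ such that
$$V_{T_n}(f,g1\{g>M_n\})<1/n.$$

Let $c_j$ be the Fourier coefficients of $g_n^{1/2}$. Put $\eta_t^{(n)}=\sum_jc_j\epsilon^{(n)}_{t-j}$ and $B_n=Z_{T_n}(\xi\eta^{(n)})$. For even $n$, let the innovations be standard normal. For odd $n$, let them equal $\pm\delta^{-1/2}$ with probability $\delta/2$ each, and zero otherwise. In the odd case, for every $J$ and $a>0$,
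$$P(|\eta_t^{(n)}|>a)\le(2J+1)\delta+a^{-2}\sum_{|j|>J}c_j^2 .$$
Thus $\eta_t^{(n)}\to0$ in probability as $\delta\to0$. Since $T_n$ is already fixed, we can choose $\delta$ so that $P(|B_n|>1/n)<1/n$. This completes stage $n$.

The series $\eta_t=\sum_n\eta_t^{(n)}$ converges in $L^2$ and has spectral density $g$. It is a stationary function of the i.i.d. sequence $w_t=(\epsilon_t^{(n)})_{n\ge1}$, so it is regular. By construction,
$$\|Z_{T_n}(\xi\eta)-A_n-B_n\|_2^2<1/n,\qquad A_n\xrightarrow{D}N(0,\sigma_0^2),\qquad EB_n^2\to\Delta .$$
The last limit uses the additivity of $V_T$.

Along odd $n$, the limit of $Z_{T_n}(\xi\eta)$ is therefore $N(0,\sigma_0^2)$. Along even $n$, take a subsequential weak limit $(A,B)$ of $(A_n,B_n)$. By (8) the fourth moments of $B_n$ are bounded, so $EB^2=\Delta$. Changing the sign of $\eta^{(n)}$ shows that $(A,B)$ and $(A,-B)$ have the same law, so $EAB=0$. Hence $E(A+B)^2=\sigma_0^2+\Delta$.

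The two subsequential limits of $Z_T(\xi\eta)$ differ, which contradicts the hypothesis. $\square$

To prove Theorem 2, let $\{x_t\}$ be Gaussian with density $f_x$. By (1), $\Sigma$ is positive definite. Suppose that, for every independent centered regular $\{e_t\}$ with density $f_e$, some bridge estimator has the oracle property. We derive the three conditions.

*Condition (C2).* Put $a_T=\lambda T^{-1/2}$. Equation (7) holds with probability tending to one, and $\psi(\beta_{10})\ne0$. If $a_T\to\infty$ along a subsequence, then $z_{1T}/a_T\to\psi(\beta_{10})$ in probability along it. If $a_T\to a\in(0,\infty)$ along a subsequence, then $z_{1T}$ has a normal limit with mean $a\psi(\beta_{10})$. Both are impossible, because $z_{1T}$ is symmetric about zero. Hence (C2) holds, and
$$z_{1T}=\Sigma_1\hat u_{1T}+o_P(1).\tag{9}$$

*Condition (C1).* By (9), $z_{1T}$ converges in distribution for every error sequence considered. Apply Lemma 4 to $\xi_t=u^\top x_{1,t}$ for each $u\in\mathbb R^k$. The coordinate vectors give integrability of $f_ef_1$, and polarization gives (C1).

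*Condition (C3).* Take $\{e_t\}$ Gaussian. For $j>k$ put
$$r_j=z_j-\sum_{l\le k}(\Sigma_T)_{jl}\hat u_l .$$
On the event $\hat\beta_{2T}=0$, moving coordinate $j$ of $\hat u$ from $0$ to $v$ cannot decrease (5). Hence $(\Sigma_T)_{jj}v^2-2r_jv+\Lambda|v|^\gamma\ge0$. The choice $v=r_j/(\Sigma_T)_{jj}$ gives $|r_j|^{2-\gamma}\le\Lambda(\Sigma_T)_{jj}^{1-\gamma}$. Therefore
$$P(|r_j|\le C\tau)\to1.\tag{10}$$

By (9) and the ergodic theorem, $r_j=W_j+o_P(1)$, where
$$W_j=z_j-E(x_{tj}x_{1,t}^\top)\Sigma_1^{-1}z_{1T}.$$
This is a fixed nonzero linear combination of the coordinates of $z_T$. By (1) and Lemma 1, $\omega_{jT}=EW_j^2$ is bounded away from zero for large $T$. By (C1), $Ez_j^2\le2\omega_{jT}+C$. Thus $\nu_T\le C\max_{j>k}\omega_{jT}$ for large $T$.

If (C3) fails, then $\tau^2\le C\omega_{jT}$ along a subsequence, for one fixed $j$. By (10), $P(W_j^2>L\omega_{jT})\to0$ along it for some constant $L$. This contradicts (8). $\square$

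### Proofs of Corollaries 1 and 2

In Corollary 1, conditions (B1)–(B3) hold. Lemma 1 gives (C1) and $\nu_T=O(1)$, so Theorem 1 applies.

In Corollary 2, condition (1) holds because $f_e>0$. If $D_1\ge1/2$, then $f_ef_1$ is not integrable and (C1) fails. If $D_1<1/2$, there are conjugate exponents with $f_1\in L^q$ and $f_e\in L^{q'}$, and (C1) holds.

Put $D=d_e+d_j$. The convolution $((f_x)_{jj}*f_e)(\theta)$ has order $1$, $\log(2\pi/|\theta|)$ or $|\theta|^{1-2D}$ according as $D<1/2$, $D=1/2$ or $D>1/2$. Also $F_T(\theta)\le C\min\{T,(T\theta^2)^{-1}\}$, and $F_T(\theta)\ge T/C$ for $|\theta|\le1/T$. Integration shows that $Ez_j^2$ has order $1$, $\log T$ or $T^{2D-1}$, respectively. This gives the order of $\nu_T$.

Conditions (C2) and (C3) can be met together exactly when $\nu_T=o(T^{(1-\gamma)/(2-\gamma)})$. This is equivalent to $D_2<(3-2\gamma)/(4-2\gamma)$. Theorems 1 and 2 complete the proof. $\square$

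### Proof of Theorem 3

Conditioning on the covariates gives $E\|z_T\|^2\le M\operatorname{tr}\Sigma$. Since $\Sigma_T\to\Sigma$, Lemma 3 gives sparsity, the rate, and $\hat u_{1T}=\Sigma_1^{-1}z_{1T}+o_P(1)$.

For $u\in\mathbb R^k$, apply case (I) of Lemma 2 with $\xi_t=u^\top x_{1,t}$, $\eta_t=e_t$ and $\mathcal H=\sigma(\{e_t\})$. Here $v_T=u^\top\Omega_Tu=O_P(1)$.

On the event $\hat\beta_{2T}=0$ we have $|\xi_t(\hat e_t-e_t)|\le T^{-1/2}\|u\|\,\|\hat u_{1T}\|\,\|x_{1,t}\|^2$. Each $t$ lies in $b$ of the blocks in (2), so
$$Q_T\{\xi(\hat e-e)\}\le\|u\|^2\|\hat u_{1T}\|^2\Big(\max_I\frac1T\sum_{t\in I}\|x_{1,t}\|^2\Big)\Big(\frac1T\sum_{t=1}^T\|x_{1,t}\|^2\Big).$$
The ergodic theorem implies that
$$\max_{n\le T}\Big|\sum_{t\le n}(\|x_{1,t}\|^2-\operatorname{tr}\Sigma_1)\Big|=o(T)\quad\text{a.s.}$$
As $b=o(T)$, the maximum over $I$ tends to zero. Since $Q_T^{1/2}$ is a seminorm, (3) and polarization give $\hat\Omega_T-\Omega_T=o_P(1)$. Under the conditions of Theorem 1, the same argument with case (II) gives $\hat\Omega_T\to\Omega$ in probability. This proves the last assertion of the theorem.

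It remains to studentize. By (3),
$$\Delta_T(u)=E(\mathrm e^{iu^\top z_{1T}}\mid\mathcal H)-\mathrm e^{-u^\top\Omega_Tu/2}\to0$$
in probability for each $u$. Both terms are characteristic functions of laws with second moment matrix $\Omega_T$. So $\Delta_T$ is Lipschitz with constant $2(\operatorname{tr}\Omega_T)^{1/2}=O_P(1)$, and the convergence is uniform on bounded sets.

Put $K_T=\Sigma_1^{-1}\Omega_T\Sigma_1^{-1}$, which is invertible with probability tending to one. For $a\in\mathbb R^k$, substitute the $\mathcal H$-measurable vector $u=\Sigma_1^{-1}K_T^{-1/2}a=O_P(1)$ and take expectations. This yields $K_T^{-1/2}\Sigma_1^{-1}z_{1T}\xrightarrow{D}N(0,I_k)$.

Finally, $K_T$ and $K_T^{-1}$ are $O_P(1)$ and $\hat K_T-K_T=o_P(1)$. Hence $\hat K_T^{-1/2}-K_T^{-1/2}=o_P(1)$, and the result follows. $\square$

### Proof of Theorem 4

The next lemma is a sparse form of the martingale small-ball argument of Simchowitz, Mania, Tu *et al.* (2018).

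**Lemma 5.** *Assume (B5), and let $s=s_T\le p$ satisfy $s\log p=o(T)$. With probability tending to one, $u^\top\Sigma_Tu\ge(c^3/8)\|u\|^2$ for all $u$ with at most $s$ nonzero entries.*

*Proof:* Fix a unit vector $u$. By Azuma's inequality, with probability at least $1-\exp(-c^2T/8)$ there are at least $cT/2$ indices with $|u^\top x_t|\ge c$. In that case $u^\top\Sigma_Tu\ge c^3/2$.

Fix $L\ge1$. The event $\operatorname{tr}\Sigma_T\le Lp$ has probability at least $1-C/L$. On it, $u\mapsto(u^\top\Sigma_Tu)^{1/2}$ is Lipschitz with constant $(Lp)^{1/2}$.

Put $\delta=\{c^3/(8Lp)\}^{1/2}$. The $s$-sparse unit vectors have a $\delta$-net with at most $(3p/\delta)^s=\exp\{o(T)\}$ points. A union bound over this net shows that the assertion fails with probability at most $C/L+o(1)$. Now let $L\to\infty$. $\square$

It suffices to verify the three displayed assumptions of Lemma 3, because the rest of the proofs of Theorems 1 and 3 involves only $\{x_{1,t}\}$ and $\{e_t\}$. In both cases $\Lambda\to\infty$, so $\Lambda\le\tau^2\le\Lambda^{2/\gamma}$ for large $T$. By (C2), $\tau^2=o(T^{1/2})$.

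*Case (a).* We have $\max_{j>k}z_j^2=O_P(\nu_T)=o_P(\tau^2)$ and $\rho_T=O_P(p)=o_P(\tau^2)$. Also $p\le\nu_T=o(T^{1/2})$, so Lemma 5 applies with $s=p$.

*Case (b).* Given the errors, each $z_j$ with $j>k$ is sub-Gaussian with variance proxy $R_T=O_P(1)$. A union bound gives
$$\max_{j>k}z_j^2=O_P(\log p)=o_P(\tau^2).$$
Each $x_{tj}$ with $j>k$ is sub-Gaussian with proxy $\sigma^2=\int g_0$, so $E\exp\{x_{tj}^2/(4\sigma^2)\}\le\sqrt2$. By Jensen's inequality the same bound holds with $(\Sigma_T)_{jj}$ in place of $x_{tj}^2$. Hence $\rho_T=O_P(\log p)=o_P(\Lambda)$.

Let $r$ be the number of nonzero entries of $\hat\beta_{2T}$. We have
$$\Lambda\sum_{j>k}|\hat u_j|^\gamma\le L_T(\hat\beta_T)\le L_T(\beta_0)=O_P(T).$$
Together with (6), this gives
$$\frac{r\log p}{T}=O_P\big\{(\log p/\Lambda)^{2/(2-\gamma)}\big\}=o_P(1).$$
Also $k\log p=o(T)$. So there is a deterministic $s\le p$ with $s\log p=o(T)$ and $P(k+r\le s)\to1$. Lemma 5 applies to $\hat u$, which completes the proof. $\square$

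### Examples for Remark 2.3

Take $p=k=1$ and $\lambda$ satisfying (C2) and (C3). In both examples $f_x=f_e=1$, so (C1) holds and $K=1$. Lemma 3 gives $\hat u=z_T+o_P(1)$. It is therefore enough to show that $z_T$ does not converge in distribution to $N(0,1)$.

*Without (B3).* Let $\alpha=\sum_{l\ge1}2^{-l!}$, and let $A,B,A',B'$ be independent and uniform on $[0,1]$. Put
$$x_t=\sqrt2\cos2\pi(A+tB+t^2\alpha),\qquad e_t=\sqrt2\cos2\pi(A'+tB'+t^2\alpha).$$
These are independent white noise sequences. Each is generated by the torus map $(A,B)\mapsto(A+B+\alpha,B+2\alpha)$, which is ergodic for irrational $\alpha$ (Furstenberg 1961). Moreover
$$x_te_t=\cos2\pi\{A-A'+t(B-B')\}+\cos2\pi\{A+A'+t(B+B')+2t^2\alpha\}.$$

Take $q=2^{n!}$ and $T=q^3$. There is an integer $a$ with $|\alpha-a/q|\le2q^{-n-1}$, so replacing $\alpha$ by $a/q$ changes $\sum_{t\le T}x_te_t$ by $o(1)$. After this replacement, split the sum of the second cosine into residue classes modulo $q$. In all we obtain the real parts of $q+1$ geometric sums, each with ratio uniform on the unit circle. Each has expected modulus $O(\log T)$. Hence $E|z_T|=O(T^{-1/6}\log T)\to0$ along this subsequence.

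*Without (B2).* Herrndorf (1983) constructs a centered, strictly stationary, orthonormal and strongly mixing sequence $\{h_t\}$ for which $T^{-1/2}\sum_{t\le T}h_t$ does not converge in distribution to $N(0,1)$. Let $\{x_t\}$ be i.i.d. symmetric signs independent of $\{h_t\}$, and put $e_t=x_th_t$. Then (B1) and (B3) hold and $E(e_t\mid\{x_s\})=0$, but $z_T=T^{-1/2}\sum_{t\le T}h_t$. $\square$
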